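# Steady Navier–Stokes Equations with Regularized Directional Do-Nothing Outflow: Sharp Exponents for Uniqueness of the Optimal Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the velocity tracking problem of Nogueira, Silvestre and Tiago, in which a directional do-nothing outflow condition is built on a Stokes reference flow and regularized at scale $\delta$. The viscosity and the positive control cost are fixed. For regularizations with curvature $O(1/\delta)$, we show that the first order conditions characterize a unique optimal control when the force and the target are smaller than a multiple of $\delta^{1/2}$, or of $\delta^{1/3}$ if there is no force. Our main result is that neither exponent can be improved. This holds in every two- or three-dimensional Lipschitz domain whose outlet contains a flat piece and whose control boundary is smooth near almost every point. For any smaller exponent and all small $\delta$, we construct data with a number of optimal controls that grows like a power of $1/\delta$, and data with more non-global local minimizers than any prescribed power of $1/\delta$. Hence, unlike for the small solutions of the classical do-nothing problem, no smallness assumption independent of $\delta$ gives uniqueness.

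**Keywords** Navier–Stokes equations · Directional do-nothing condition · Optimal boundary control · Nonuniqueness · Runge approximation

**Mathematics Subject Classification** 76D55 · 49K20 · 35Q30 · 90C26

## 1 Introduction

When a flow domain is truncated, a condition must be chosen on the artificial outlet. The classical do-nothing condition (CDN) does not control the kinetic energy carried in by backflow. The directional do-nothing condition (DDN) corrects this with a term containing the negative part of the normal velocity [6, 7]. In distorted pipes it yields steady solutions for large data [9]. Optimal control with open boundaries is studied in [15] for the CDN condition and in [11] for energy-stable conditions.

Nogueira, Silvestre and Tiago [17], building on [16], consider boundary control with a regularized condition (RDDN), in which the negative part is smoothed at scale $\delta$. They prove existence of optimal controls and first order necessary conditions. For their regularizations, the required smallness of the data is uniform in $\delta$. They then compute controls by steepest descent, with $\delta=10^{-6}$. It is natural to ask whether their necessary conditions become sufficient, and the optimal control unique, under a smallness assumption of the same kind.

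Related results are known for other equations. For semilinear elliptic problems, Ahmad Ali, Deckelnick and Hinze [2, 3] prove that a stationary control is the unique optimum if the adjoint state is small compared with the reciprocal of a curvature constant of the nonlinearity. Pighin [18] constructs targets with two optimal controls for semilinear equations in a ball, without smallness of the target. Christof and Hafemeyer [8] show that every non-affine, weakly continuous control-to-state map leads to nonuniqueness if both a desired state and a desired control may be chosen. They also observe, with the scalar map $u\mapsto|u|$, that a kink can defeat any control cost. These results do not determine the size of the data at which uniqueness is lost, and they produce only two minimizers.

Our aim is to find this size for the problem of [17], where the desired control is zero and the nonsmooth term acts only on the outlet. The critical exponents turn out to be $1/2$ in general and $1/3$ without a body force. The second is a consequence of using a Stokes reference flow. Beyond these thresholds the number of minimizers is unbounded, although each control still has a unique state.

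## 2 Formulation of the Problem, Outline and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$ and outward normal $\boldsymbol n$. As in [17], $\Gamma$ has a Lipschitz dissection into nonempty open parts $\Gamma_D$ and $\Gamma_N$. The control acts on a nonempty open set $\Gamma_c\subset\Gamma_D$ and belongs to
$$H:=\{g\in H^{1/2}(\Gamma)^n:\ g=0\text{ a.e. outside }\Gamma_c\}.$$
The theory in [17] concerns $\Gamma_c=\Gamma_D$, while its computations use an inlet. We assume throughout:

**(G)** $\Gamma_N$ contains a flat open piece, and $\Gamma$ is of class $C^\infty$ near almost every point of $\Gamma_c$.

The stenotic channel and the open cavity of [17] satisfy (G).

Fix $\nu>0$ and write $\mathcal T(v,p):=\nu\partial_{\boldsymbol n}v-p\boldsymbol n$. The reference flow $Rg$ is the velocity of the unforced Stokes flow with $Rg=g$ on $\Gamma_D$ and $\mathcal T=0$ on $\Gamma_N$. The state equations are
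$$
\begin{cases}
-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\quad \nabla\cdot v=0&\text{in }\Omega,\\
v=g&\text{on }\Gamma_D,\\
\mathcal T(v,p)+\frac12\Psi(v\cdot\boldsymbol n)(v-Rg)=0&\text{on }\Gamma_N.
\end{cases}\tag{2.1}
$$

Fix $M\ge1$ and put $[y]^-:=\max\{0,-y\}$. We denote by $\mathcal R_\delta$ the set of $M$-Lipschitz functions $\Psi$ such that
$$[y]^-\le\Psi(y)\le[y]^-+M\delta\qquad(y\in\mathbb R).$$
The subset $\mathcal R^1_\delta$ consists of those whose derivative is $(M/\delta)$-Lipschitz. For a suitable $M$, both regularizations [17, (2.6), (2.7)] lie in $\mathcal R_\delta^1$. The DDN function $[\cdot]^-$ lies in every $\mathcal R_\delta$.

Fix $\tau>0$. Given $f,v_\Omega\in L^2(\Omega)^n$, we minimize
$$j(g):=\tfrac12\|v(g)-v_\Omega\|_2^2+\tfrac\tau2\|g\|_H^2\quad\text{over}\quad\mathcal U_{ad}:=\{g\in H:\|g\|_H\le\eta\}.\tag{2.2}$$
An *optimal control* is a global minimizer. The *size of the data* is
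$$\rho:=\|f\|_2+\|v_\Omega\|_2 .$$
The radius $\eta>0$ is fixed, and we always assume $\eta,\delta,\rho\le\eta_0$. Here $\eta_0$ is a small constant, determined in Sects. 4 and 5, which depends only on the geometry, $\nu$, $\tau$ and $M$.

Let $\rho_*(\Psi)$ be the supremum of those $r\le\eta_0$ such that the optimal control is unique whenever $\rho\le r$. Define $\rho_*^0(\Psi)$ in the same way with $f=0$. We prove that, for each $0<\alpha<1/3$, all small $\delta$ and all $\Psi\in\mathcal R^1_\delta$,
$$
C^{-1}\delta^{1/2}\le\rho_*(\Psi)\le C\delta^{1/2},\qquad C^{-1}\delta^{1/3}\le\rho^0_*(\Psi)\le\delta^{\alpha}.\tag{2.3}
$$

**Outline and main results.** Section 3 contains facts about the Stokes system, and Sect. 4 the estimates for the state equations. The lower bounds in (2.3) follow from Theorem 5.1.

The examples occupy the remaining sections. In Sects. 6 and 7 we construct flows that are almost tangent to the outlet near finitely many points, but differ there from their reference flow. Theorem 8.1 shows that, around such a flow, a small target can add a prescribed function of the normal velocity at each of these points to the rescaled cost.

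The main results are Theorems 9.2 and 9.3. The first gives $N$ optimal controls for data of size $C_N\delta^{1/2}$. The second counts global and local minimizers beyond either threshold.

## 3 Notation and Auxiliary Results

Let $X:=H^1(\Omega)^n$, $U:=\{u\in X:u|_{\Gamma_D}=0\}$ and $V:=\{u\in U:\nabla\cdot u=0\}$. The norms of $X$, $H$ and $V'$ are all written $\|\cdot\|$, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ product. Put
$$a(u,\varphi):=\nu\int_\Omega\nabla u:\nabla\varphi,\qquad c(v,w,\varphi):=\int_\Omega(v\cdot\nabla w)\cdot\varphi,$$
$$d(v,u,\varphi):=\frac12\int_{\Gamma_N}\Psi(v\cdot\boldsymbol n)\,u\cdot\varphi .$$
We use the continuous maps $X\to L^4(\Omega)^n$ and $X\to L^4(\Gamma)^n$. By [17, Lemmas 3.2 and 4.1], the divergence $U\to L^2(\Omega)$ has a bounded right inverse, $R:H\to X$ is bounded, and
$$a(Rg,\varphi)=0\qquad(\varphi\in V).$$

By (G), we can choose coordinates and $r_0>0$ such that the balls $B_l:=B(0,lr_0)$ satisfy
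$$\Omega\cap B_4=\{x\in B_4:x_1<0\},\qquad\Gamma\cap B_4\subset\Gamma_N.$$
Set $\Sigma:=\Gamma\cap B_1$ and $D:=\Omega\cap B_2$. Note that $\Omega\setminus\overline D$ is connected. The smooth part of $\Gamma_c$ is denoted by $\Gamma_c^\infty$.

**Lemma 3.1**

(i) *Let $B'\Subset B\subset B_4$ be concentric balls centred on $\{x_1=0\}$, and let $F$ be smooth on $\overline{\Omega\cap B}$. Suppose that $w\in H^1(\Omega\cap B)^n$ is solenoidal and that $a(w,\varphi)=(F,\varphi)$ for all $\varphi\in V$ vanishing outside $B$. Then, for every $k\ge0$,*
$$\|w\|_{C^k(\overline{\Omega\cap B'})}\le C_k\big(\|w\|_{H^1(\Omega\cap B)}+\|F\|_{C^k(\overline{\Omega\cap B})}\big).$$

(ii) *An unforced Stokes flow of class $H^1\times L^2$ whose velocity vanishes on an open part of $\Gamma^\infty_c$ is smooth up to that part.*

(iii) *Let $(z,\pi)\in H^1\times L^2$ be an unforced Stokes flow in a connected open set $O$, where $\Omega\cap B\subset O\subset\Omega$ and $B$ is a ball centred on $\Gamma$. If $z$ and $\mathcal T(z,\pi)$ vanish weakly on $\Gamma\cap B$, then $(z,\pi)=0$.*

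Parts (i) and (ii) are the classical local regularity results for the Neumann and Dirichlet problems; see [1], [5, Chap. IV] and [10, Chap. IV]. In (iii), the extension by zero solves the Stokes system in $O\cup B$, and is therefore analytic.

The next lemma is a Runge property, proved by the duality argument of Lax [14].

**Lemma 3.2** *For every $k$, the map $h\mapsto Rh\cdot\boldsymbol n$ is bounded from $H$ to $C^k(\overline\Sigma)$. The Taylor polynomials of degree $k$ of $Rh\cdot\boldsymbol n|_\Sigma$ at finitely many distinct points of $\Sigma$ can be prescribed arbitrarily, with $h$ in any given dense subspace of $H$.*

*Proof* Boundedness follows from Lemma 3.1(i). Given a polynomial $b$ on $\{x_1=0\}$, let $\phi$ be the harmonic polynomial, odd in $x_1$, with $\partial_1\phi=b/2$ on that plane. Then
$$P:=\nabla\phi+(\partial_1\phi)e_1-x_1\nabla\partial_1\phi$$
is an unforced Stokes flow with pressure $-2\nu\partial_1^2\phi$. On the plane it satisfies $\mathcal T=0$ and $P\cdot e_1=b$.

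Let $F\in(H^1(D)^n)'$ annihilate all $Rh|_D$. Let $(z,\pi)\in V\times L^2(\Omega)$ solve
$$a(z,\varphi)-(\pi,\nabla\cdot\varphi)=F(\varphi|_D)\qquad(\varphi\in U).$$
Both sides vanish for $\varphi=Rh$. The identity therefore holds on $U+R(H)$, which contains all smooth fields supported near a given point of $\Gamma_c^\infty$. By Lemma 3.1(iii), $(z,\pi)=0$ in $\Omega\setminus\overline D$.

Now take $\varphi=\chi P$, where $\chi\in C_c^\infty(B_4)$ equals one on $B_3$. We obtain $F(P|_D)=a(z,P)$, which is zero by Green's formula. Thus $P|_D$ is a limit of fields $Rh|_D$ in $H^1(D)^n$.

By Lemma 3.1(i), $b$ is a limit of functions $Rh\cdot\boldsymbol n$ in $C^k(\overline\Sigma)$. Hence the map sending $h$ to the Taylor polynomials has dense range, also when restricted to a dense subspace. Since its target is finite-dimensional, it is onto. □

We also need two liftings.

**Lemma 3.3** *Let $\zeta=(\zeta_1,\zeta')\in C_c^\infty(\Sigma)^n$, and suppose that $\zeta_1$ has zero integral on every line parallel to $e_2$. There is a smooth pair $(Z,\Pi)$, supported in $B_2$ and linear in $\zeta$, such that*
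$$\nabla\cdot Z=0,\qquad Z|_\Gamma=\zeta,\qquad\mathcal T(Z,\Pi)=0\text{ on }\Gamma,\qquad\|Z\|_{C^2}+\|\Pi\|_{C^1}\le C\|\zeta\|_{C^3}.$$

*Proof* Write $\zeta_1=\partial_2\beta$ with $\beta\in C^\infty_c(\Sigma)$. Let $\chi=\chi(x_1)\in C_c^\infty(-r_0,r_0)$ equal one near zero. With $\nabla'$ the tangential gradient, take
$$Z:=\chi\,\partial_2\beta\,e_1-\chi'\beta\,e_2+\big(-x_1\chi\,\nabla'\!\cdot\zeta',\ (\chi+x_1\chi')\,\zeta'\big),\qquad\Pi:=-\nu\chi\,\nabla'\!\cdot\zeta'.$$
Then $\nabla\cdot Z=0$. On $\{x_1=0\}$ we have $Z=\zeta$ and $\partial_1Z=-(\nabla'\cdot\zeta')e_1$. □

**Lemma 3.4** *There is a dense subspace $H_0\subset H$ such that each $g\in H_0$ admits a smooth pair $(z,\pi)$ on $\overline\Omega$ with $\nabla\cdot z=0$, $z|_\Gamma=0$ and*
$$\int_\Gamma\mathcal T(z,\pi)\cdot w=(g,h)_H\qquad\text{whenever }h\in H,\ w\in X,\ w=h\text{ on }\Gamma_D.$$

*Proof* Let $H_0$ consist of the Riesz representatives of the functionals $h\mapsto\int_\Gamma\sigma\cdot h$, with $\sigma\in C_c^\infty(\Gamma_c^\infty)^n$. By (G), its orthogonal complement is zero.

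Near $\operatorname{supp}\sigma$, let $\varrho$ be the signed distance to $\Gamma$, and extend the normal by $\boldsymbol n=\nabla\varrho$. Extend $\sigma$ smoothly, with support in this neighbourhood, and set
$$z_j:=\frac1{2\nu}\sum_i\partial_i\big(\varrho^2(\boldsymbol n_i\sigma_j-\sigma_i\boldsymbol n_j)\big),\qquad\pi:=-\sigma\cdot\boldsymbol n.$$
By antisymmetry, $\nabla\cdot z=0$. Moreover $\nu z=\varrho(\sigma-(\sigma\cdot\boldsymbol n)\boldsymbol n)+O(\varrho^2)$. Hence $z=0$ and $\mathcal T(z,\pi)=\sigma$ on $\Gamma$. □

## 4 The State Equations for Small Data

Write $v=Rg+u$. The weak form of (2.1) is to find $u\in V$ such that
$$a(u,\varphi)+c(v,v,\varphi)+d(v,u,\varphi)=(f,\varphi)\qquad(\varphi\in V).\tag{4.1}$$
For $\Psi\in\mathcal R_\delta$, the functional $\mathcal N(v,u):=c(v,v,\cdot)+d(v,u,\cdot)\in V'$ satisfies
$$\|\mathcal N(v,u)-\mathcal N(\tilde v,\tilde u)\|\le C(\|v\|+\|\tilde v\|+\|\tilde u\|)\|v-\tilde v\|+C(\delta+\|v\|)\|u-\tilde u\|.\tag{4.2}$$
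We need the following small-data form of the results in [17, Sects. 4–6], with constants independent of $\delta$ and $\Psi$.

**Lemma 4.1** *Let $\eta_0$ be small, $\Psi\in\mathcal R_\delta$ and $g,\tilde g\in\mathcal U_{ad}$. Then (4.1) has a unique solution, and*
$$\|u(g)\|\le C(\|f\|_2+\|g\|^2),\tag{4.3}$$
$$\|u(g)-u(\tilde g)\|\le C(\|f\|_2+\|g\|+\|\tilde g\|)\|g-\tilde g\|.\tag{4.4}$$
*Moreover, $j$ attains its minimum on every nonempty closed convex subset of $\mathcal U_{ad}$.*

*Proof* By (4.2), the contraction principle gives a unique solution in a fixed small ball of $V$. Every solution satisfies
$$c(v,u,u)+d(v,u,u)=\tfrac12\int_{\Gamma_N}\big(v\cdot\boldsymbol n+\Psi(v\cdot\boldsymbol n)\big)|u|^2\ge0.$$
Thus $a(u,u)\le(f,u)-c(v,Rg,u)$. This gives (4.3), so every solution lies in that ball. Estimate (4.4) follows from (4.2) by subtraction.

The maps $X\to L^4(\Omega)^n$ and $X\to L^2(\Gamma)^n$ are compact, so one can pass to weak limits in (4.1). Hence $g\mapsto v(g)$ is weakly sequentially continuous and $j$ is weakly sequentially lower semicontinuous. □

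## 5 Uniqueness of Stationary Controls

Let $\Psi\in\mathcal R_\delta^1$. The superposition operator $\Psi:L^4(\Gamma_N)\to L^2(\Gamma_N)$ is of class $C^1$. By the implicit function theorem, so is $g\mapsto v(g)$. As in [17, Theorem 7.1], its derivative in the direction $h$ is $w=Rh+\vartheta$, where $\vartheta\in V$ solves
$$a(\vartheta,\varphi)+c(v,w,\varphi)+c(w,v,\varphi)+d(v,\vartheta,\varphi)+\frac12\int_{\Gamma_N}\Psi'(v\cdot\boldsymbol n)(w\cdot\boldsymbol n)\,u\cdot\varphi=0\tag{5.1}$$
for all $\varphi\in V$. Testing with $\vartheta$ gives
$$\|\vartheta\|\le C(\|f\|_2+\|g\|)\|h\|.\tag{5.2}$$

We call $g\in\mathcal U_{ad}$ *stationary* if $j'(g)(\tilde g-g)\ge0$ for all $\tilde g\in\mathcal U_{ad}$. This is the first order condition [17, (9.1)].

**Theorem 5.1** *Let $\eta_0$ be small and $\Psi\in\mathcal R^1_\delta$. There is a constant $C_0$, independent of $\delta$ and $\Psi$, such that any two stationary controls satisfy*
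$$\|g-\tilde g\|\le C_0\,\rho\,(\|f\|_2+\rho^2).\tag{5.3}$$
*If the right-hand side is less than $\delta$, there is exactly one stationary control, and it is optimal.*

*Proof* Let $g$ be stationary. Comparing it with the zero control, and using (4.3) and (5.2) with $h=g$, we find
$$0\ge\tau\|g\|^2+(Rg+u-v_\Omega,Rg+\vartheta)\ge(\tau-C\eta_0)\|g\|^2-C\rho\|g\|.$$
Hence $\|g\|\le C\rho$ and $\|u\|\le C\mu$, where $\mu:=\|f\|_2+\rho^2$.

Let $\tilde g$ also be stationary, with state $\tilde v$, and put $h:=g-\tilde g$. Let $w$ and $\tilde w$ be the derivatives in the direction $h$ at $g$ and $\tilde g$. We have
$$\|\Psi'(v\cdot\boldsymbol n)-\Psi'(\tilde v\cdot\boldsymbol n)\|_{L^4(\Gamma_N)}\le C\min\{1,\|h\|/\delta\}.$$
Subtract the two equations (5.1) and test with $w-\tilde w\in V$. The terms from $c$ and from $\Gamma_N$ that are quadratic in $w-\tilde w$ carry a factor $C\eta_0$ and can be absorbed. This leaves
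$$\|w-\tilde w\|\le C\|h\|^2+C\mu\|h\|\min\{1,\|h\|/\delta\}.$$

By (4.4) and (5.2), both $v-\tilde v$ and $w$ are within $C\rho\|h\|$ of $Rh$. Adding the two stationarity conditions therefore gives
$$
\begin{aligned}
0&\ge\tau\|h\|^2+(v-\tilde v,w)+(\tilde v-v_\Omega,w-\tilde w)\\
&\ge(\tau-C\rho)\|h\|^2-C\rho\mu\|h\|\min\{1,\|h\|/\delta\}.
\end{aligned}
$$
Thus $\|h\|\le C_0\rho\mu\min\{1,\|h\|/\delta\}$. Both assertions follow, since an optimal control exists and is stationary. □

**Remark 5.2** For the CDN condition, $\Psi=0$, take as state the small solution given by the contraction principle. Estimates (4.3) and (4.4) still hold, and the term containing $\mu$ is absent from the proof above. The stationary control is then unique for all $\rho\le\eta_0$.

## 6 Stokes Flows That Are Almost Tangent to the Outlet

Without a force, the leading part of $v-Rg$ is $\mathcal B(Rg)$, where $\mathcal B(w)\in V$ is defined by
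$$a(\mathcal B(w),\varphi)=-c(w,w,\varphi)\qquad(\varphi\in V).$$
By Lemma 3.1(i), $\mathcal B(Rg)$ is smooth on $\overline{\Omega\cap B_1}$, and its values there depend continuously on $g$.

We need this field to be nonzero at points where $Rg\cdot\boldsymbol n$ vanishes to high order. We use Stokes flows with a singularity just outside $\Gamma_c$. They are large near $\Gamma_c$ but bounded near the outlet. Singular solutions of this kind come from inverse problems; see Isakov [12] and Alessandrini [4].

**Proposition 6.1** *For all integers $m,k\ge1$, there are distinct points $x^1,\dots,x^m\in\Sigma$ and a control $g_1\in H_0$ such that, for each $i$,*
$$Rg_1\cdot\boldsymbol n=|x-x^i|^{2k}+O(|x-x^i|^{2k+1})\ \text{ on }\Sigma,\qquad\mathcal B(Rg_1)(x^i)\neq0.\tag{6.1}$$

*Proof* *Step 1: test flows with nonzero wall shear.* Choose disjoint closed discs (intervals if $n=2$) $\Sigma_1,\dots,\Sigma_m\subset\Sigma$. Let $\omega\subset\Gamma_c^\infty$ be a nonempty open set carrying a smooth unit tangent field $\xi$. For a smooth field $\sigma$ supported in $\Sigma_i$, define $z_\sigma\in V$ by
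$$a(z_\sigma,\varphi)=\int_{\Sigma_i}\sigma\cdot\varphi\qquad(\varphi\in V).$$
By Lemma 3.1(ii) and Green's formula, every $\theta\in C_c^\infty(\omega)$ satisfies
$$0=a(z_\sigma,R(\theta\xi))=\int_{\Sigma_i}\sigma\cdot R(\theta\xi)+\nu\int_\omega\theta\,\partial_{\boldsymbol n}z_\sigma\cdot\xi .$$
If $\theta\ne0$, then $R(\theta\xi)\not\equiv0$ on $\Sigma_i$, by Lemma 3.1(iii). Hence $\partial_{\boldsymbol n}z_\sigma\cdot\xi\not\equiv0$ on $\omega$ for some $\sigma$.

Shrinking $\omega$ successively for $i=1,\dots,m$, we obtain fields $\sigma^i$, flows $z^i:=z_{\sigma^i}$ and a point $x^*\in\omega$ with $\partial_{\boldsymbol n}z^i\cdot\xi\ne0$ at $x^*$ for every $i$.

*Step 2: a singular flow.* Use coordinates $y$ centred at $x^*$, with $e_1=\xi(x^*)$ and $e_n$ the inner normal. Let $\phi:=\partial_1^2\log|y|$ if $n=2$, and $\phi:=\partial_1|y|^{-1}$ if $n=3$. For $\beta\in\mathbb R$, the field
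$$\Phi:=\nabla\phi+\beta\big(y_n\nabla\partial_1\phi-(\partial_1\phi)e_n\big)$$
is homogeneous of degree $-3$. It is an unforced Stokes flow for $y\neq0$, with pressure $2\nu\beta\,\partial_n\partial_1\phi$.

The integral $I:=\int_{y_n>1}\Phi_n\Phi_1$ is a polynomial in $\beta$ with linear coefficient
$$\int_{y_n>1}\Big(y_n\,\partial_1(\partial_n\phi\,\partial_1\phi)-(\partial_1\phi)^2\Big)=-\int_{y_n>1}(\partial_1\phi)^2<0 .$$
Fix $\beta$ such that $I\ne0$. If $n=3$, we also have $\int_{y_3>1}\Phi_3\Phi_2=0$, by parity in $y_2$.

Let $\chi$ be a cutoff equal to one near $x^*$, supported in a small ball that is disjoint from $B_3$ and meets $\Gamma$ only inside $\omega$. For small $\varepsilon>0$ put
$$\Phi^\varepsilon(y):=\chi(y)\Phi(y+\varepsilon e_n),\qquad g^\varepsilon:=\Phi^\varepsilon|_\Gamma\in H.$$
If the ball is small enough, then $y_n\ge-|y|/2$ on $\Omega\cap\operatorname{supp}\chi$. Consequently,
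$$|\Phi^\varepsilon(y)|\le C(|y|+\varepsilon)^{-3}\text{ in }\Omega,\qquad\|\Phi^\varepsilon\|_{L^4(\Omega)}\le C\varepsilon^{n/4-3}=o(\varepsilon^{n-6}).\tag{6.2}$$

Cut off the pressure in the same way. The divergence and the Stokes residual of $\Phi^\varepsilon$ are then supported in $\operatorname{supp}\nabla\chi$ and are bounded uniformly in $\varepsilon$. Correcting the divergence in $U$ and using the energy estimate, we see that $Rg^\varepsilon-\Phi^\varepsilon$ is bounded in $X$.

*Step 3: the quadratic response.* Let $h^\varepsilon$ be any bounded family in $H$, and put $w^\varepsilon:=R(g^\varepsilon+h^\varepsilon)$. Then $w^\varepsilon-\Phi^\varepsilon$ is bounded in $X$. By Lemma 3.1(i), $w^\varepsilon$ is bounded in every $C^l(\overline D)$. Integrating by parts in $c$, and using (6.2) together with $\Phi^\varepsilon=0$ on $\Gamma_N$, we obtain
$$a(\mathcal B(w^\varepsilon),\varphi)=\sum_{l,j}\int_\Omega\Phi^\varepsilon_l\Phi^\varepsilon_j\,\partial_l\varphi_j+o(\varepsilon^{n-6})\|\varphi\|,\tag{6.3}$$
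uniformly for $\varphi\in V$.

Take $h^\varepsilon=0$ and $\varphi=z^i$. Since $z^i$ is solenoidal and vanishes on $\omega$, its only possibly nonzero first derivatives at $x^*$ are $\partial_{y_n}z^i_j$ with $j<n$. Rescaling by $\varepsilon$ and using dominated convergence, we get
$$\varepsilon^{6-n}\int_{\Sigma_i}\sigma^i\cdot\mathcal B(Rg^\varepsilon)\longrightarrow I\,\partial_{y_n}z^i_1(x^*)\neq0.$$
Hence there are points $x^i_\varepsilon\in\Sigma_i$ such that
$$|\mathcal B(Rg^\varepsilon)(x_\varepsilon^i)|\ge C^{-1}\varepsilon^{n-6}.\tag{6.4}$$

*Step 4: correction of the normal velocity.* Consider the map sending $h$ to the Taylor polynomials of degree $2k$ of $Rh\cdot\boldsymbol n$ at a tuple of points in $\Sigma_1\times\dots\times\Sigma_m$. By Lemma 3.2, it is onto and depends continuously on the tuple in operator norm. By compactness, it has uniformly bounded right inverses.

Since $Rg^\varepsilon$ is bounded in $C^{2k}(\overline D)$, we can therefore choose a bounded family $h^\varepsilon$ such that $w^\varepsilon\cdot\boldsymbol n$ has the expansions required in (6.1) at the points $x^i_\varepsilon$.

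By (6.3), $\mathcal B(w^\varepsilon)-\mathcal B(Rg^\varepsilon)$ is $o(\varepsilon^{n-6})$ in $X$. In $D$ it solves a Stokes problem with uniformly bounded force. By Lemma 3.1(i), it is also $o(\varepsilon^{n-6})$ in $C(\overline\Sigma)$. In view of (6.4), the control $g^\varepsilon+h^\varepsilon$ satisfies (6.1) for small $\varepsilon$.

Fix such an $\varepsilon$ and approximate this control by elements of $H_0$. Restore the Taylor polynomials by means of a linear right inverse with values in $H_0$. The second condition in (6.1) is open, so it is preserved. □

## 7 Approximate States

Fix integers $m\ge1$, $k\ge2$ and $\kappa\in\{2,3\}$. The case $\kappa=2$ will use a force, and the case $\kappa=3$ will have $f=0$. We consider parameters $A\ge1$, $L$, $t>0$ and $\delta$, put $s:=t^\kappa$, and assume
$$L\ge\max\{L_0,A^4\},\qquad t\le L^{-11},\qquad\delta\le L^{-4}s,\qquad\text{and }\ t^2\ge L^{-k}\text{ if }\kappa=3.\tag{7.1}$$
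Here $t$ is the size of the flow and $s$ is the scale on which the control will vary.

From now on, $C$ and the large constant $L_0$ may also depend on $m$, $k$, $\kappa$ and $\eta$. They never depend on $A$, $L$, $t$, $\delta$ or $\Psi$.

**Proposition 7.1** *There are distinct points $x^1,\dots,x^m\in\Sigma$ and a field $u_*\in V$, smooth on $\overline\Sigma$ and nonzero at each $x^i$, with the following property. Under (7.1), there are $\bar g\in H$, $\bar u\in V$, a smooth force $f$ and a smooth pair $(z_D,\pi_D)$, depending only on $t$ and $L$, such that, with $\bar v:=R\bar g+\bar u$:*

(a) $\|\bar g\|+\|\bar u\|+\|f\|_2\le Ct$ *and* $\|t\bar u-su_*\|\le CLts$. *If $\kappa=3$, then $f=0$.*

(b) *For all $\Psi\in\mathcal R_\delta$ and $\varphi\in V$,*
$$|a(\bar u,\varphi)+c(\bar v,\bar v,\varphi)+d(\bar v,\bar u,\varphi)-(f,\varphi)|\le CLts\|\varphi\|.$$

(c) *For $x\in\Sigma$ with $|x-x^i|\le2A/L$,*
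$$|s^{-1}\bar v\cdot\boldsymbol n-L(x_2-x_2^i)|\le CA^2/L.$$

(d) *The pair $(z_D,\pi_D)$ has the properties in Lemma 3.4 for the control $\tau\bar g$, and $\|z_D\|_{C^2}+\|\pi_D\|_{C^1}\le Ct$.*

*Proof* Note that $2A/L\le2L^{-3/4}$, which is small when $L_0$ is large.

*Case $\kappa=2$.* Choose any distinct points. Take $\theta,\beta\in C_c^\infty(\Sigma)$ with $\theta=1$ and $\beta=\frac12(x_2-x_2^i)^2$ near $x^i$. Let $(u_*,p_*)$ and $(u_b,p_b)$ be the liftings of $\theta e_2$ and $(\partial_2\beta)e_1$ given by Lemma 3.3. Set $\bar g:=0$, $(z_D,\pi_D):=0$ and
$$\bar v=\bar u:=tu_*+Lsu_b,\qquad f:=-\nu\Delta\bar v+\nabla(tp_*+Lsp_b)+\bar v\cdot\nabla\bar v.$$
On $\Gamma$ we have $\bar v\cdot\boldsymbol n=Ls\,\partial_2\beta$. Assertions (a), (c) and (d) follow at once. The residual in (b) equals $d(\bar v,\bar u,\varphi)$, which is bounded by $C(\delta+Ls)t\|\varphi\|$.

*Case $\kappa=3$.* Take the points and $g_1$ from Proposition 6.1, and put $v_1:=Rg_1$ and $u_*:=\mathcal B(v_1)$. By Lemma 3.2, there is $g_2\in H_0$ such that $v_2:=Rg_2+u_*$ satisfies $v_2\cdot\boldsymbol n=O(|x-x^i|^{2k})$ for each $i$. Define $u_3\in V$ by
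$$a(u_3,\varphi)=-c(v_1,v_2,\varphi)-c(v_2,v_1,\varphi)-\frac12\int_{\Gamma_N}[v_1\cdot\boldsymbol n]^-\,u_*\cdot\varphi\qquad(\varphi\in V).$$
By (6.1), $[v_1\cdot\boldsymbol n]^-$ vanishes near each $x^i$. Hence $u_3$ is smooth there, by Lemma 3.1(i).

Using Lemma 3.2 again, choose $g_3,g_4\in H_0$ such that, for each $i$,
$$(Rg_3+u_3)\cdot\boldsymbol n=O(|x-x^i|),\qquad Rg_4\cdot\boldsymbol n=x_2-x_2^i+O(|x-x^i|^2).$$
Set $f:=0$ and
$$\bar g:=tg_1+t^2g_2+t^3g_3+Lt^3g_4,\qquad\bar u:=t^2u_*+t^3u_3 .$$
Then (a) is clear. Assertion (d) follows by combining the four fixed pairs that Lemma 3.4 provides for $g_1,\dots,g_4$.

For (b), observe that
$$\bar v=tv_1+t^2v_2+O(Lt^3)\text{ in }X,\qquad\Psi(\bar v\cdot\boldsymbol n)=t[v_1\cdot\boldsymbol n]^-+O(t^2)\text{ in }L^2(\Gamma_N).$$
The terms of order $t^2$ and $t^3$ in the residual cancel, by the definitions of $u_*$ and $u_3$. What remains is $O(Lt^4)\|\varphi\|$.

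Finally, the left-hand side of (c) is at most
$$C\big(t^{-2}L^{-3k/2}+A/L+A^2/L\big),$$
and $t^{-2}L^{-3k/2}\le L^{-k/2}\le L^{-1}$ by (7.1). □

## 8 Expansion of the Cost Functional

Keep the objects of Proposition 7.1, and define
$$\ell_i(h):=(Rh\cdot\boldsymbol n)(x^i),\qquad Q(h):=\|Rh\|_2^2+\tau\|h\|^2,\qquad\mathcal D:=\{h\in H:s\|h\|\le L^7t\}.$$
By Lemma 3.2, the functionals $\ell_i$ are bounded and linearly independent. By (7.1), $\bar g+s\mathcal D\subset\mathcal U_{ad}$.

To expand the cost, we test the state equations with an adjoint field, as in [2, 3]. Here the adjoint field is prescribed first, and the target is defined from it.

**Theorem 8.1** *Assume (7.1), and let $W\in C_c^\infty(-A,A)$ satisfy $\|W\|_{C^5}\le A$. There is a target $v_\Omega$, depending affinely on $W$ and independent of $\Psi$, such that $\rho\le L^7t$ and the following holds for every $\Psi\in\mathcal R_\delta$.*

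*All optimal controls lie in $\bar g+s\mathcal D$. Moreover, there is a number $j_*$ such that $G(h):=s^{-2}\big(j(\bar g+sh)-j_*\big)$ satisfies*
$$\Big|G(h)-\tfrac12Q(h)-\sum_{i=1}^mW(\ell_i(h))\Big|\le\frac{CA^4}{L}(1+\|h\|^2)\qquad(h\in\mathcal D).\tag{8.1}$$

*Proof* *Step 1: the target.* Fix $\chi\in C_c^\infty(-1,1)$ with integral one. On $\Sigma$, define
$$\phi_i(x):=L^{n-1}\,W''\big(-L(x_2-x^i_2)\big)\,\chi\big(L(x_3-x_3^i)\big),\qquad\zeta:=-2\sum_{i=1}^m\phi_i\,\frac{u_*(x^i)}{|u_*(x^i)|^2}.$$
The factor $\chi$ is omitted if $n=2$. The function $\phi_i$ is supported within distance $2A/L$ of $x^i$ and has zero integral on lines parallel to $e_2$. Also
$$\int_\Sigma|\phi_i|\le CA^2,\qquad\|\zeta\|_\infty\le CL^3,\qquad\|\zeta\|_{C^3}\le CL^6.\tag{8.2}$$

Let $(Z,\Pi)$ be the lifting of $\zeta$ from Lemma 3.3. Put $\bar z:=z_D+tZ\in V$, $\bar\pi:=\pi_D+t\Pi$ and
$$\bar r:=-\nu\Delta\bar z+\nabla\bar\pi-\bar v\cdot\nabla\bar z+\sum_j\bar z_j\nabla\bar v_j,\qquad v_\Omega:=\bar v-\bar r .$$
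Since $\|\bar z\|_{C^2}+\|\bar\pi\|_{C^1}\le CL^6t$, we have $\rho\le CL^6t$.

An optimal control satisfies $\frac\tau2\|g\|^2\le j(0)\le C\rho^2$, and so $\|g-\bar g\|\le CL^6t$. For large $L_0$, this proves the assertions about $\rho$ and about the location of the optimal controls.

*Step 2: the states.* Let $h\in\mathcal D$. Let $v=R(\bar g+sh)+u$ and $v_0=R\bar g+u_0$ be the states for $\bar g+sh$ and $\bar g$, and put $w:=v-v_0$. Proposition 7.1(b) and (4.2) give
$$\|v_0-\bar v\|=\|u_0-\bar u\|\le CLts.\tag{8.3}$$
From (4.4),
$$\|w-sRh\|=\|u-u_0\|\le CL^7ts\|h\|,\qquad\|w\|\le Cs\|h\|.\tag{8.4}$$

Below, $E$ denotes any quantity bounded in absolute value by $CL^{-1}s^2(1+\|h\|^2)$. Expanding the squares in $j$, and using (8.3), (8.4) and $t\le L^{-11}$, we get
$$j(\bar g+sh)-j(\bar g)=(\bar r,w)+\tau s(\bar g,h)_H+\tfrac12s^2Q(h)+E.\tag{8.5}$$

*Step 3: reduction to the outlet.* The field $w$ is solenoidal and equals $sh$ on $\Gamma_D$, while $\bar z=t\zeta$ on $\Gamma$. Green's formula and Proposition 7.1(d) yield
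$$(\bar r,w)+\tau s(\bar g,h)_H=a(w,\bar z)+c(\bar v,w,\bar z)+c(w,\bar v,\bar z)-t\int_\Sigma(\bar v\cdot\boldsymbol n)\,w\cdot\zeta .$$
By Proposition 7.1(c), $|\bar v\cdot\boldsymbol n|\le CAs$ on $\operatorname{supp}\zeta$. The last term is therefore bounded by $CL^4ts^2\|h\|$, and is of type $E$.

Subtracting the two state equations, tested with $\bar z$, gives
$$a(w,\bar z)+c(v_0,w,\bar z)+c(w,v_0,\bar z)+c(w,w,\bar z)=d(v_0,u_0,\bar z)-d(v,u,\bar z).$$
On the left, replace $v_0$ by $\bar v$ and drop $c(w,w,\bar z)$. The error is at most $CL^6t(\|v_0-\bar v\|+\|w\|)\|w\|$, which is again of type $E$. With $j_*:=j(\bar g)+d(v_0,u_0,\bar z)$, equation (8.5) becomes
$$s^2G(h)=\tfrac12s^2Q(h)-\frac12\int_\Sigma\Psi(v\cdot\boldsymbol n)\,(tu)\cdot\zeta+E.\tag{8.6}$$

*Step 4: the outlet integral.* Let $b:=s^{-1}\bar v\cdot\boldsymbol n+Rh\cdot\boldsymbol n$. From (8.3), (8.4) and (7.1),
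$$\|\Psi(v\cdot\boldsymbol n)-s[b]^-\|_{L^2(\Sigma)}\le C\delta+CL^7ts(1+\|h\|)\le CL^{-4}s(1+\|h\|).$$
The same estimates and Proposition 7.1(a) give
$$\|tu-su_*\|\le CLts(1+\|h\|).$$
On $\operatorname{supp}\zeta$ we have $|b|\le C(A+\|h\|)$. Since $\|\zeta\|_\infty\le CL^3$, it follows that
$$\int_\Sigma\Psi(v\cdot\boldsymbol n)\,(tu)\cdot\zeta=s^2\int_\Sigma[b]^-\,u_*\cdot\zeta+E.\tag{8.7}$$

On $\operatorname{supp}\phi_i$, Proposition 7.1(c), Lemma 3.2 and the smoothness of $u_*$ give
$$b=L(x_2-x_2^i)+\ell_i(h)+O\Big(\frac{A^2}{L}(1+\|h\|)\Big),\qquad\frac{u_*\cdot u_*(x^i)}{|u_*(x^i)|^2}=1+O\Big(\frac AL\Big).$$
Substitute $y=-L(x_2-x^i_2)$ and use the first bound in (8.2). We obtain
$$-\frac12\int_\Sigma[b]^-u_*\cdot\zeta=\sum_{i=1}^m\int_{\mathbb R}W''(y)\,[\ell_i(h)-y]^-\,\mathrm dy+O\Big(\frac{A^4}{L}(1+\|h\|)\Big).$$
Finally, $\int_\ell^\infty W''(y)(y-\ell)\,\mathrm dy=W(\ell)$ for every $\ell\in\mathbb R$. Together with (8.6) and (8.7), this proves (8.1). □

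## 9 Multiplicity of Optimal Controls. Sharpness of the Exponents

We now choose $W$ with many wells. To make several wells exactly optimal, we tune their depths. Pighin [18] balances two minima by bisection. We use instead the Knaster–Kuratowski–Mazurkiewicz lemma [13]: closed subsets $F_1,\dots,F_K$ of a simplex with $K$ vertices have a common point if every point of the simplex lies in some $F_l$ for which its $l$th barycentric coordinate is positive.

We call a set of controls *$\delta$-separated* if their mutual distances in $H$ are at least $\delta$.

**Proposition 9.1** *Fix $m,k,\kappa$. Let $K$ be a sufficiently large integer, put $A:=K^5$ and $L:=K^{21}$, and let $t,\delta$ satisfy (7.1). Let $f$ be the force of Proposition 7.1.*

(i) *There is a target with $\rho\le L^7t$ such that, for every $\Psi\in\mathcal R_\delta$, problem (2.2) has at least $K^m$ local minimizers that are $\delta$-separated and not optimal.*

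(ii) *Let $m=1$. For every $\Psi\in\mathcal R_\delta$ there is a target with $\rho\le L^7t$ such that (2.2) has at least $K$ optimal controls that are $\delta$-separated.*

*Proof* Fix $\psi\in C_c^\infty(-\frac14,\frac14)$ with $0\le\psi\le1=\psi(0)$. Let
$$W(y):=-\sum_{l=0}^K\lambda_l\,\psi(y-l),\qquad0\le\lambda_l\le K^4.$$
For large $K$, Theorem 8.1 applies to every such $W$. Since $A^4/L=1/K$, it gives
$$\tfrac\tau4\|h\|^2-1\le G(h)-\sum_iW(\ell_i(h))\le C\|h\|^2+1\qquad(h\in\mathcal D).\tag{9.1}$$
For each $y\in\{1,\dots,K\}^m$, choose $h_y$ with $\ell_i(h_y)=y_i$ and $\|h_y\|\le CK$.

(i) Take $\lambda_0:=2K^3$ and $\lambda_l:=K^3$ for $l\ge1$. By Lemma 4.1, $G$ attains its minimum on each cell
$$\mathcal C_y:=\{h:\ \|h\|\le K^2,\ |\ell_i(h)-y_i|\le\tfrac14\text{ for all }i\}\subset\mathcal D.$$
For large $K$ we have $h_y\in\mathcal C_y$, and (9.1) gives $G(h_y)\le CK^2-mK^3$. For $h\in\mathcal C_y$ it also gives
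$$
\begin{aligned}
G(h)&\ge-1-(m-1)K^3&&\text{if }|\ell_i(h)-y_i|=\tfrac14\text{ for some }i,\\
G(h)&\ge\tfrac\tau4K^4-1-mK^3&&\text{if }\|h\|=K^2.
\end{aligned}
$$
For large $K$, both bounds exceed $G(h_y)$. The minimum over $\mathcal C_y$ is thus attained at an interior point, which gives a local minimizer of $j$. It is not optimal, because on $\mathcal C_y$
$$G\ge-1-mK^3>1-2mK^3\ge G(0).$$

(ii) Take $\lambda_0:=0$, and let $\lambda=(\lambda_1,\dots,\lambda_K)$ range over the simplex $\lambda_l\ge0$, $\sum_l\lambda_l=K^4$. Only the target depends on $\lambda$. Put
$$S_l:=\{g\in\mathcal U_{ad}:|s^{-1}\ell_1(g-\bar g)-l|\le\tfrac14\},\qquad F_l:=\Big\{\lambda:\min_{S_l}j=\min_{\mathcal U_{ad}}j\Big\}.$$
The states are bounded and $v_\Omega$ is affine in $\lambda$. Hence both minima are continuous in $\lambda$, and $F_l$ is closed.

For each $\lambda$, some coordinate is at least $K^3$, so $\min_{\mathcal D}G\le CK^2-K^3<-1$. By (9.1), every optimal control $\bar g+sh$ satisfies $W(\ell_1(h))<0$. It therefore lies in some $S_l$ with $\lambda_l>0$.

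The Knaster–Kuratowski–Mazurkiewicz lemma now gives a point $\lambda\in\bigcap_lF_l$. For this $\lambda$, each of the $K$ disjoint sets $S_l$ contains an optimal control.

In both parts, any two of the rescaled controls differ by at least $1/2$ in some $\ell_i$. The controls themselves are thus at distance at least $s/C\ge L^4\delta/C\ge\delta$. □

We can now state the main results. We recall that (G) holds and that $\nu$, $\tau$, $M$ and $\eta$ are fixed.

**Theorem 9.2** *For every $N$ there are $C_N,\delta_N>0$ with the following property. For $0<\delta\le\delta_N$ and every $\Psi\in\mathcal R_\delta$, there are smooth data with*
$$\|f\|_2+\|v_\Omega\|_2\le C_N\,\delta^{1/2}$$
*for which (2.2) has at least $N$ optimal controls that are $\delta$-separated.*

*Proof* Take $\kappa=2$, $m=1$ and a fixed large $K\ge N$. With $t:=L^2\delta^{1/2}$, conditions (7.1) hold for small $\delta$. Proposition 9.1(ii) gives the result with $C_N=L^9$. For $\kappa=2$, all the fields defining $f$ and $v_\Omega$ are smooth. □

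**Theorem 9.3** *Let $0<\alpha<1/2$. There is $\gamma=\gamma(\alpha)>0$ such that, for every $q>0$ and all sufficiently small $\delta$, the following holds.*

(i) *There are data with $\|f\|_2+\|v_\Omega\|_2\le\delta^\alpha$ such that, for every $\Psi\in\mathcal R_\delta$, problem (2.2) has at least $\delta^{-q}$ local minimizers that are $\delta$-separated and not optimal.*

(ii) *For every $\Psi\in\mathcal R_\delta$ there are data with $\|f\|_2+\|v_\Omega\|_2\le\delta^\alpha$ such that (2.2) has at least $\delta^{-\gamma}$ optimal controls that are $\delta$-separated.*

*If $\alpha<1/3$, both statements hold with $f=0$.*

*Proof* Take $\kappa=3$ if $\alpha<1/3$, and $\kappa=2$ otherwise. Set
$$\gamma:=\frac{1/\kappa-\alpha}{300},\qquad K:=\lceil\delta^{-\gamma}\rceil,\qquad L:=K^{21},\qquad t:=(L^4\delta)^{1/\kappa}.$$
Fix an integer $k\ge1/\gamma$. Take an integer $m\ge q/\gamma$ for (i), and $m=1$ for (ii). These choices of $k$ and $m$ do not depend on $\delta$.

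We have $\delta=L^{-4}s$ and $L^{-k}\le\delta\le t^2$. For small $\delta$ we also have
$$L^{11}t\le L^{13}\delta^{1/\kappa}\le C\delta^{1/\kappa-273\gamma}\le\delta^\alpha\le1.$$
Thus (7.1) holds and $L^7t\le\delta^\alpha$. Proposition 9.1 gives both assertions. □

**Corollary 9.4** *The estimates (2.3) hold for $0<\alpha<1/3$, all small $\delta$ and all $\Psi\in\mathcal R_\delta^1$. For the unregularized DDN condition with $f=0$, and for every $N$, there are arbitrarily small targets with at least $N$ optimal controls.*

*Proof* The right-hand side of (5.3) is at most $2C_0\rho^2$, and equals $C_0\rho^3$ if $f=0$. Theorem 5.1 therefore gives the lower bounds in (2.3). The upper bounds follow from Theorem 9.2 with $N=2$ and from Theorem 9.3(ii). The last assertion follows from Theorem 9.3(ii), since $[\cdot]^-\in\mathcal R_\delta$ for every $\delta$. □

**Remark 9.5** The minimizers in these examples are close to one another, but essentially as far apart as is possible. For $\Psi\in\mathcal R^1_\delta$, estimate (5.3) bounds their distances by $C\rho^2$, and by $C\rho^3$ if $f=0$. Theorem 9.2 attains the first bound up to a constant. Theorem 9.3 shows that the exponent $3$ cannot be increased.

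**Remark 9.6** The examples use only the Lipschitz bound on $\Psi$ and its distance from $[\cdot]^-$. No other smoothing with the same accuracy and a uniform Lipschitz bound can avoid them. Since $\mathcal R_{\delta'}\subset\mathcal R_\delta$ for $\delta'\le\delta$, the data of Theorem 9.3(i) also serve for all finer regularizations and for the DDN condition itself.

## 10 Conclusions

We have determined, under (G) and for fixed viscosity and positive control cost, how far the necessary conditions of [17] can be strengthened by a smallness assumption. For regularizations in $\mathcal R_\delta^1$, they characterize a unique optimal control for data below a multiple of $\delta^{1/2}$, and this is sharp up to the constant. Without a force, the Stokes reference flow makes $v-Rg$ quadratically small, and the sharp exponent becomes $1/3$. The CDN problem, restricted to its small solutions, has a fixed positive radius of uniqueness. The directional term therefore improves the energy estimate for the state, but the radius of uniqueness of the control tends to zero with $\delta$.

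We have not decided whether $\rho_*^0(\Psi)\le C\delta^{1/3}$ holds at the endpoint. Our results are asymptotic in $\delta$ and concern specially constructed targets, so they do not assert that the particular computations in [17] have several minimizers.
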